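# Limits of Exact Conic Scheduling in Water Distribution Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** Conic relaxations of the optimal water flow (OWF) problem are known to be exact under restrictive conditions. This paper shows that, in the OWF model of Singh and Kekatos, no stronger second-order cone or semidefinite relaxation is always exact. Call a program with price-independent constraints *exact* if it attains the optimal pumping cost for all tariffs near the flat one. First, take a single pressure zone with any topology and pipe coefficients. Suppose that its highest pressure limit lies inside the operating range of its tanks, and that it meets stated pump and nondegeneracy conditions. For suitable demands and initial levels over ten periods, no mixed-integer second-order cone program of any size is exact. One pump, one pipe, and one tank suffice. Second, with one pump, two pipes, and two tanks, there is a 35-period instance for which no semidefinite program with binary variables is exact. Third, with an unbounded number of tanks and pumps, OWF feasibility on trees is complete for the existential theory of the reals, even if all operating modes are known. The demands are specially constructed, and no lower bound on the size of the optimality gap is claimed.

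**Index Terms—** Optimal water flow, exact relaxation, conic representability, storage, computational complexity.

## I. Introduction

Pumping accounts for much of the operating cost of a water distribution system (WDS), and tanks allow a utility to pump when electricity is cheap. The OWF problem seeks the cheapest schedule. It is non-convex because devices switch and because head losses are quadratic. Mixed-integer solvers handle switching, so a natural plan is to relax the head losses to conic constraints and prove that nothing is lost.

Singh and Kekatos [1] pursued this plan for a model in which a tank can discharge only at pressures below its current level. They solve a mixed-integer second-order cone program (MI-SOCP) with a small penalty, and certify the result against the unpenalized lower bound. Their feasibility guarantee restricts the cycles of the network and drops one side of the pressure bounds. Their tests succeed more widely, although they also exhibit a failure. This leaves a basic question: *is some MI-SOCP exact for OWF, perhaps with more variables, stronger cuts, or a better penalty?*

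Earlier work falls into three groups. The first proves exactness in special settings. These include networks with valves on all pipes [2], a class of branched networks [3], the single-period flow problem with non-overlapping cycles [4], and the design of gravity-fed networks [5]. General scheduling problems are instead handled by branching and refining relaxations [6], [7].

The second group establishes NP-hardness for potential-driven flows [8]. This is no obstacle to an exact MI-SOCP, which is itself NP-hard. Nor is it enough to show that the feasible set is not mixed-integer convex representable [9], since an exact relaxation need only reproduce optimal values.

The third group concerns the expressive power of cones. Fawzi [10], Averkov [11], and Saunderson [12] showed that neighborly convex sets cannot be described by simple cones. Scheiderer [13] found convex semialgebraic sets with no semidefinite description. We use their obstructions. The task here is to produce them in a given WDS, where only demands and initial levels can be chosen and the cost depends on one price per period.

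Our contribution is three-fold. After Sections II and III fix the model, Section IV rules out exact MI-SOCPs, for suitable demands, on every network satisfying Assumption 1. Section V-A rules out semidefinite programs with binary variables on a two-tank network. Section V-B determines the complexity of OWF feasibility. All three results hold on networks without cycles. Proofs are in the appendix.

## II. Water Network Modeling

We use the model of [1], with its big-$M$ constraints written as logical conditions. A WDS is a graph whose edges are pipes or pumps. In period $t=1,\dots,T$, node $m$ has pressure head $h_m^t$ and edge $(m,n)$ carries flow $d_{mn}^t$. A reservoir or tank at $m$ supplies $d_m^t$, and $d_m^t=0$ elsewhere.

Non-reservoir nodes have given demands $w_m^t\ge0$. In [1], a consumer at a tank is attached through a lossless pipe; we merge the two nodes. The net outflow of node $m$ is $d_m^t-w_m^t$. Nodes and pipes satisfy
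$$h_m^t\ge \underline h_m,\qquad h_m^t-h_n^t=c_{mn}d_{mn}^t|d_{mn}^t|,\quad c_{mn}>0. \tag{1}$$

A running pump $(m,n)$ consumes energy $c_{mn}d_{mn}^t$, with $c_{mn}>0$, and obeys
$$h_n^t-h_m^t=g_{mn},\qquad 0\le\underline d_{mn}\le d_{mn}^t\le\overline d_{mn}. \tag{2}$$
An idle pump consumes nothing and is bypassed, so $h_n^t=h_m^t$. Reservoirs satisfy
$$d_m^t\ge0,\qquad d_m^t>0\ \Rightarrow\ h_m^t\le\bar h_m. \tag{3}$$
For periods of length $\delta$, a tank of area $A_m$ satisfies
$$\ell_m^t=\ell_m^{t-1}-\delta d_m^t/A_m,\qquad \underline\ell_m\le\ell_m^t\le\overline\ell_m,\qquad \ell_m^T=\ell_m^0, \tag{4}$$
$$d_m^t<0\ \Rightarrow\ h_m^t\ge\overline\ell_m,\qquad d_m^t>0\ \Rightarrow\ h_m^t\le\ell_m^t. \tag{5}$$
As is usual for big-$M$ models, all variables lie in a sufficiently large box.

## III. Problem Formulation

An *instance* consists of a network, a horizon, initial levels, and demands. The *profile* $\mathbf e\in\mathbb R^T$ of a schedule lists the total energy consumed in each period. The feasible profiles form a compact semialgebraic set $\mathcal E$. For a tariff $\boldsymbol\pi$, the OWF problem is
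$$J(\boldsymbol\pi):=\min\{\boldsymbol\pi^\top\mathbf e:\mathbf e\in\mathcal E\}. \tag{P1}$$

A *formulation* is a program
$$\min\ \boldsymbol\pi^\top\mathbf e\quad\text{s.to}\quad \mathcal A_i(\mathbf e,\mathbf y,\mathbf n)\in\mathcal K_i\ \ \forall i,\qquad \mathbf n\ \text{integer}, \tag{F}$$
with finitely many variables, affine maps $\mathcal A_i$, and closed pointed convex cones $\mathcal K_i$. Its size and real coefficients may depend arbitrarily on the instance, but not on $\boldsymbol\pi$. It need not be a relaxation.

The formulation has *order $k$* if no $\mathcal K_i$ has a strictly increasing chain of more than $k$ nonzero faces. Linear constraints have order 1, and second-order cones have order 2. Order $k$ also covers $k\times k$ matrix inequalities and arbitrary closed convex constraints on $k-1$ variables each.

**Definition 1.** Formulation (F) is *exact* on an open set $\Pi$ if, for all $\boldsymbol\pi\in\Pi$, its minimum is attained and equals $J(\boldsymbol\pi)$.

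Part (ii) below adapts the obstruction of [10]–[12] to this definition.

**Lemma 1.** *Let (F) be exact on $\Pi$.*

*(i) If $\mathbf e^\star$ is the only minimizer of (P1) for some $\boldsymbol\pi\in\Pi$, then it is the profile of a feasible point of (F).*

*(ii) If (F) has order $k$, there is no uncountable $\Gamma\subseteq\mathcal E$ such that every nonempty $S\subset\Gamma$ with $|S|\le k$ is the set of minimizers of (P1) for some $\boldsymbol\pi\in\Pi$.*

## IV. Limits of Second-Order Cone Relaxations

**Assumption 1.**

(a) Reservoirs and pumps come in pairs: each pump $(r,n)$ is the only edge at a reservoir $r$. The other nodes and the pipes form a connected graph $\mathcal G_0$. For every pump and every tank $m$,
$$\underline d_{rn}<\overline d_{rn},\qquad \bar h_r<\underline h_n,\qquad \underline h_r+g_{rn}\le\underline h_n,\qquad \bar h_r+g_{rn}>\overline\ell_m.$$

(b) A unique node $v$ of $\mathcal G_0$ has the highest pressure limit, and $\underline\ell_m<\underline h_v<\overline\ell_m$ for every tank $m$.

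(c) One pump has a strictly larger consumption coefficient than all others. Its outlet $a$ is joined to $v$ by a path in $\mathcal G_0$ that avoids some tank node $b$. The case $a=v$ is allowed.

Condition (a) says that water must be pumped, that suction limits are redundant, and that pumps can fill the tanks. Condition (b) says that a nearly empty tank cannot serve the highest consumer by gravity. The benchmark of [1] has this feature, with a highest limit of 12 m and a tank range of 10–30 m. The smallest network satisfying Assumption 1 has one pump, one pipe, and one tank.

**Theorem 1.** *Let Assumption 1 hold, $k\ge2$, and $T\ge6k-2$. There are initial levels, and demands at $b$ and the pump outlets, for which (P1) is feasible but no formulation of order $k$ is exact on any neighborhood of the flat tariff $\mathbf 1$. This persists under small changes of the demands at $a$ and $b$.*

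Thus ten periods defeat every MI-SOCP, even with unbounded integer variables. The result also covers vanishing penalties.

**Corollary 1.** *On this instance, let (F) be a relaxation of order $k$ with a compact set of profiles. Its value is below $J$ on a nonempty open set of positive tariffs. For each such tariff and any finite penalty $g\ge0$, every minimizer of $\boldsymbol\pi^\top\mathbf e+\lambda g$ over (F) is physically infeasible for all small $\lambda>0$.*

*Proof:* Both optimal values are continuous in $\boldsymbol\pi$, so Theorem 1 gives the open set. The pumping cost of a penalized minimizer exceeds the value of (F) by at most $\lambda$ times the penalty of an unpenalized minimizer. For small $\lambda$, it is below $J(\boldsymbol\pi)$. ∎

**Remark 1.** The dependence on $\ell_m^t$ in (5) is essential. Take one pump and one tank as in Assumption 1(a), and replace that occurrence of $\ell_m^t$ by a constant. The hydraulically feasible pump flows of each period then form a compact semialgebraic subset of the line, hence a finite union of intervals. Periods are coupled linearly, so an exact mixed-integer linear program exists for every topology.

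### A. Reduction to a Scalar System

Balanced injections in $\mathcal G_0$ determine its flows and pressure differences uniquely [4, Lemma 2]. Send one unit of flow from $a$ to $b$, and let $\boldsymbol\psi$ be the pressures, with $\psi_b=0$. Sending $f$ units instead gives pressures $h_b\mathbf 1+f|f|\boldsymbol\psi$.

Suppose $\boldsymbol\psi$ is minimal at $m\ne b$. No water leaves $m$, so $m\ne a$ and no water enters it either. Its neighbors are therefore also minimal. It follows that the minimum is $0$, and the path in (c) shows that $\psi_v>0$. Measure heads from $\underline h_v$, and choose the units of head and flow so that $\psi_v=\delta/A_b=1$.

Write $x_t:=\ell_b^t$, and start all other tanks empty. Given numbers $u_t$ and $D_t\ge0$, define the demands as follows. Each pump contributes a demand equal to its capacity at its outlet. Then subtract $u_t+D_t$ at $a$ and add $D_t$ at $b$.

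Index the pumps by $j$, with $j=0$ for the pump in (c), and write $c_j$ for their consumption coefficients. Let $\sigma_{jt}\ge0$ be their unused capacities, and put $\sigma_t:=\sum_{j\ne0}\sigma_{jt}$. Finally, define $\Phi:\mathbb R\to\mathbb R$ by
$$\Phi(y+y|y|)=y|y|.$$
Away from zero, $\Phi$ is analytic, with $0<\Phi'<1$ and $\Phi''\ne0$.

**Lemma 2.** *There is a constant $C_0$ such that the following holds whenever $|x_0|$, $|u_t|$, and $D_t$ are small enough. In every feasible schedule the other tanks are idle, and*
$$x_T=x_0,\qquad x_t-x_{t-1}\le u_t, \tag{6}$$
$$x_t<x_{t-1}\ \Rightarrow\ x_t\ge\Phi(x_{t-1}-D_t)-C_0\sigma_t, \tag{7}$$
$$e_t=\mathrm{const}_t+c_0(x_t-x_{t-1})+\sum_{j\ne0}(c_0-c_j)\sigma_{jt}. \tag{8}$$
*Conversely, every sequence satisfying (6)–(7) with $\sigma_t=0$ is realized by a feasible schedule with $\sigma_t=0$.*

### B. Chains of Tight Constraints

A *chain* is a sequence of reference levels $x_1^*,\dots,x_N^*$ in which each step $t\ge2$ is of one of two types:

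- A *fill* step has $x_t^*>x_{t-1}^*$, map $F_t(x)=x+u_t$, and slack $z_t=F_t(x_{t-1})-x_t$.
- A *drain* step has $0\ne x_t^*<x_{t-1}^*$, map $F_t(x)=\Phi(x-D_t)$, and slack $z_t=x_t-F_t(x_{t-1})$.

The number $u_t$ or $D_t$ is fixed by $F_t(x_{t-1}^*)=x_t^*$, and we require $D_t>0$.

With $s:=x_1-x_1^*$, the variables $(s,z_2,\dots,z_N)$ are analytic coordinates near $\mathbf x^*$. Let $\mathcal B_\rho$ be the box in which they all lie in $[-\rho,\rho]$. Let $\boldsymbol\gamma(s)$ be the trajectory with zero slacks.

Let $Z_t(\mathbf x)$ be the linearization of $z_t$ at $\mathbf x^*$, and put $R_t(s):=Z_t(\boldsymbol\gamma(s))$, so that $R_t=O(s^2)$. Collect the Taylor coefficients of $R_t$ of orders $2,\dots,2k$ in a vector. The chain is *$k$-rich* if the nonnegative combinations of these vectors fill $\mathbb R^{2k-1}$. Appending steps preserves richness.

The key fact is that alternating between the convex and concave branches of $\Phi$ produces richness.

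**Lemma 3.** *For every $k\ge2$ and $X>0$, there is a $k$-rich chain with $N=6k-3$, $x_1^*=X$, $x_N^*<0$, $|x_t^*|\le X$, and $D_t\le X$. It has $2k-2$ fill steps.*

Along a rich chain, an affine cost can imitate a polynomial while penalizing every slack.

**Lemma 4.** *A $k$-rich chain has constants $\rho_0,\underline C,\overline C>0$ with the following property. Let $P$ have degree at most $2k$ and coefficients within $\rho_0$ of those of $s^{2k}$. Let $\tau_0,\dots,\tau_{2k}\in[-\rho_0,\rho_0]$, with repetitions allowed. Then some affine function*
$$L(\mathbf x)=p_0+p_1x_1+\sum_{t\ge2}p_t(x_t-x_{t-1})$$
*satisfies, on $\mathcal B_{\rho_0}$,*
$$|L(\boldsymbol\gamma(s))-P(s)|\le\overline C\prod_{i=0}^{2k}|s-\tau_i|,\qquad \underline C\le\frac{\partial L}{\partial z_t}\le\overline C. \tag{9}$$
*If the last step is a drain, one can also ensure $\underline C\le p_t\le\overline C$ for $t\ge1$. The same constants work after small changes of $u_t$ and $D_t$ in the maps $F_t$.*

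Choosing $P$ with $k$ double roots makes any $k$ nearby tight trajectories the only optimal ones. Lemma 1(ii) then yields Theorem 1.

## V. Networks With Several Tanks

### A. Semidefinite Formulations

Theorem 1 leaves room for large matrix inequalities. A second tank removes that possibility. A *fork* is a network satisfying Assumption 1 that consists of one pump feeding $v$, and two identical pipes from $v$ to two identical tanks.

**Theorem 2.** *Every fork has a feasible instance with $T=35$ for which no formulation with positive semidefinite cones of any sizes and bounded integer variables is exact on any neighborhood of $\mathbf 1$.*

### B. Computational Complexity

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations with integer coefficients. It contains NP.

**Theorem 3.** *Deciding feasibility of (P1) with rational data is $\exists\mathbb R$-complete. This remains true on trees, even when all feasible schedules share known pump statuses, flow directions, and tank modes.*

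Here the numbers of pumps and tanks grow with the input, and Assumption 1 is not imposed. In the worst case, therefore, knowing the binary variables of [1] does not make the problem easier. Unless $\mathrm{NP}=\exists\mathbb R$, feasibility has no short certificates checkable in polynomial time.

## VI. Conclusions

In the model of [1], no price-independent MI-SOCP is exact for all demands, even for one pump, one pipe, and one tank. With two tanks, semidefinite programs with binary variables fail as well. Forbidding cycles therefore cannot by itself give exactness: further conditions on the data or the model are needed.

The instances of Theorems 1 and 2 use pumps near capacity and very small pipe flows. They do not exclude accurate approximations, constraints that depend on the tariff, or a nonvanishing penalty tuned to each tariff. We leave open whether one pump and one tank always admit an exact semidefinite formulation.

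## Appendix

### Proof of Lemma 1

(i) Let $\mathbf e$ be an optimal profile of (F) at $\boldsymbol\pi$. Fix $\mathbf p$, and let $\mathbf e_\epsilon$ minimize (P1) at $\boldsymbol\pi+\epsilon\mathbf p$ for small $\epsilon>0$. Exactness gives
$$(\boldsymbol\pi+\epsilon\mathbf p)^\top(\mathbf e-\mathbf e_\epsilon)\ge0\ge\boldsymbol\pi^\top(\mathbf e-\mathbf e_\epsilon).$$
Hence $\mathbf p^\top\mathbf e\ge\mathbf p^\top\mathbf e_\epsilon$. By compactness and uniqueness, $\mathbf e_\epsilon\to\mathbf e^\star$. Since $\mathbf p$ is arbitrary, $\mathbf e=\mathbf e^\star$.

(ii) Suppose $\Gamma$ exists. By (i), lift each of its points to a feasible point of (F). An infinite set $I$ of these lifts share the same integer part.

For $S\subseteq I$, let $\mathcal F_i(S)$ be the smallest face of $\mathcal K_i$ containing $0$ and $\mathcal A_i(S)$. Replace $I$ by an infinite subset minimizing $\sum_i\dim\mathcal F_i(I)$. A proper face of $\mathcal F_i(I)$ then contains the images of only finitely many points of $I$.

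We can thus add points to $S=\emptyset$ one at a time so that every face with $\mathcal F_i(S)\ne\mathcal F_i(I)$ grows strictly. After $k$ additions, $\mathcal F_i(S)=\mathcal F_i(I)$ for all $i$, since (F) has order $k$.

Each $\mathcal A_i$ maps the average $\bar{\boldsymbol\chi}$ of $S$ into the relative interior of $\mathcal F_i(I)$. For $\boldsymbol\chi\in I\setminus S$ and small $\epsilon>0$, the point $\bar{\boldsymbol\chi}+\epsilon(\bar{\boldsymbol\chi}-\boldsymbol\chi)$ is therefore feasible. At the tariff whose minimizers are the profiles of $S$, this point costs less than $J$, a contradiction. ∎

### Proof of Lemma 2

Let $\epsilon$ bound the data. Implied constants depend only on the network and $T$.

An idle pump has $h_r=h_n>\bar h_r$, so it carries no water. Hence $\sigma_{jt}\ge0$ in all modes. The total tank inflow in period $t$ is $u_t-\sum_j\sigma_{jt}$. By (4), $\sum_{j,t}\sigma_{jt}=\sum_tu_t=O(\epsilon)$. Thus the *external injections*, meaning pump flows minus demands at each node, are $O(\epsilon)$.

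Suppose all levels are at most $O(\epsilon)$ when a period starts. By (5), every emptying tank then has lower pressure than every filling tank. Pipe flows run downhill, so they decompose into paths, none of which joins an emptying tank to a filling one. Every path therefore starts or ends at an external injection. All pipe and tank flows are consequently $O(\epsilon)$, and by induction this holds in every period.

Pressure differences in $\mathcal G_0$ are thus $O(\epsilon^2)$. In particular,
$$\text{no tank fills while another empties.} \tag{10}$$
Since $h_v\ge0$, all pressures in $\mathcal G_0$ are at least $-O(\epsilon^2)$. A tank $m\ne b$ has level $\underline\ell_m+O(\epsilon)$ with $\underline\ell_m<0$, so it never empties. By (4), it never fills either. This proves (6) and (8).

Put $f_t:=x_t-x_{t-1}+D_t$. The injections differ from those of a flow $f_t$ from $a$ to $b$ by at most $2\sigma_t$ in the $1$-norm. The difference of two physical flows runs downhill with respect to the difference of their pressures, so it is acyclic. Each pipe flow therefore differs by at most $2\sigma_t$, and
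$$h_v^t-h_b^t\le f_t|f_t|+C_0\sigma_t.$$
When $b$ empties, (1) and (5) give
$$x_t+f_t|f_t|\ge-C_0\sigma_t. \tag{11}$$
As a function of $x_t$, the left side has slope at least one and vanishes at $\Phi(x_{t-1}-D_t)$. This proves (7).

Conversely, run pump $0$ with unused capacity $u_t-(x_t-x_{t-1})$, which is nonnegative and $O(\epsilon)$. Run the others at capacity. Use the pressures $h_b\mathbf 1+f_t|f_t|\boldsymbol\psi$, with $h_b=x_t$ when emptying and $h_b=\overline\ell_b$ otherwise. When emptying, the limit at $v$ is (7). All other constraints hold for small $\epsilon$ by Assumption 1. ∎

### Proof of Lemma 3

Put $\nu:=2k-1$. For $j=1,\dots,\nu$, set $x_{3j-2}^*=X$. Make steps $3j-1$ and $3j$ drains, with parameters $\alpha_{3j-1}=1$ and $\alpha_{3j}=-\tau<0$.

Define scales by $\eta_1=\epsilon$ and $\eta_t=\eta_{t-1}$ at fills. At drains, set
$$\zeta_t=\frac{\eta_{t-1}}{2\alpha_t},\qquad x_t^*=\Phi(\zeta_t),\qquad \eta_t=\frac{\eta_{t-1}^2}{|\alpha_t|}.$$
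For fixed $\tau$ and small $\epsilon$, the levels repeat the pattern $X$, small positive, small negative. Also $D_t=x_{t-1}^*-\zeta_t\in(0,X]$. This is a chain with the stated bounds.

Let $\xi_t(\xi):=(\gamma_t(\epsilon\xi)-x_t^*)/\eta_t$. Fills leave $\xi_t$ unchanged, and at drains
$$\xi_t=\frac{\Phi\big(\zeta_t(1+2\alpha_t\xi_{t-1})\big)-\Phi(\zeta_t)}{\eta_t}.$$
Near zero, $\Phi(y)$ equals $y|y|$ times an analytic function of $|y|$ with value one at zero. Moreover, $\zeta_t|\zeta_t|/\eta_t=1/(4\alpha_t)$. As $\epsilon\to0$, the recursion therefore converges in every Taylor coefficient to
$$\xi_t=\xi_{t-1}+\alpha_t\xi_{t-1}^2,$$
and $R_t(\epsilon\xi)/(|\alpha_t|\eta_t)$ converges to $\operatorname{sign}(\alpha_t)\xi_{t-1}^2$.

Let $G_j$ be the $j$th iterate of $\xi+\xi^2$, with $G_0=\xi$. As $\tau\to0$, these limits tend to
$$G_0^2,\quad \pm G_1^2,\ \dots,\ \pm G_{\nu-1}^2,\quad -G_\nu^2. \tag{12}$$

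Work in the span of $\xi^2,\dots,\xi^{2k}$, discarding higher powers. The operator $\mathcal N\phi:=\phi(\xi+\xi^2)-\phi(\xi)$ sends $\xi^i$ to $i\xi^{i+1}+\cdots$. Hence $\xi^2,\mathcal N\xi^2,\dots,\mathcal N^{\nu-1}\xi^2$ form a basis, and $\mathcal N^\nu\xi^2=0$.

Since $G_j^2=(\mathrm{Id}+\mathcal N)^j\xi^2$, the vectors $G_0^2,\dots,G_{\nu-1}^2$ also form a basis, and
$$\sum_{j=0}^{\nu}(-1)^j\binom\nu jG_j^2=0.$$
As $\nu$ is odd, $-G_0^2$ equals $-G_\nu^2$ plus a linear combination of $G_1^2,\dots,G_{\nu-1}^2$. The cone generated by (12) thus contains both signs of a basis, so it is the whole space.

This property survives small perturbations, positive rescaling of the generators, and rescaling of the variable. Choose $\tau$ small and then $\epsilon$ small. ∎

### Proof of Lemma 4

Apply richness to the Taylor coefficients of $s^{2k}-\sum_tR_t$. This gives weights $\mu_t>0$ such that $L_0:=\sum_t\mu_tZ_t$ satisfies
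$$L_0(\boldsymbol\gamma(s))=s^{2k}+O(s^{2k+1}),\qquad \frac{\partial L_0}{\partial z_t}(\mathbf x^*)=\mu_t.$$

A fill has $R_t=0$, so its weight can be made arbitrarily small. A drain has
$$Z_t=(x_t-x_{t-1})+\big(1-F_t'(x_{t-1}^*)\big)x_{t-1}+\mathrm{const},$$
which contributes positively to $p_1,\dots,p_t$. If the last step is a drain, we can therefore make $p_1,\dots,p_N$ positive for $L_0$.

Taking linear combinations of $1$, $s$, and the $Z_t$, choose affine functions $B_j$ with $B_j(\boldsymbol\gamma(s))=s^j+O(s^{2k+1})$ for $0\le j\le2k$. Seek $L=L_0+\sum_j\theta_jB_j$ such that the divided differences of $L\circ\boldsymbol\gamma-P$ on $\tau_0,\dots,\tau_i$ vanish for $i=0,\dots,2k$.

This square linear system depends continuously on the nodes, on $P$, and on $u_t,D_t$. For zero nodes, $P=s^{2k}$, and unperturbed data, its matrix is the identity and its right side is zero. Nearby it has a small solution.

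Newton's interpolation remainder gives the first bound in (9). The other bounds follow by continuity after shrinking $\rho_0$. ∎

### Proof of Theorem 1

Take the chain of Lemma 3 with $X$ small enough for Lemma 2. Append fills, ending below $X/2$, until $N=T-1$. Set $x_0=x_0^*=x_T^*=X/2$, and put $D_t=X$ outside drain steps.

The fill steps already fix $u_t=x_t^*-x_{t-1}^*$. In all other periods, set $u_t=x_t^*-x_{t-1}^*+\Delta$ with $\Delta>0$.

Choose $\rho\le\min\{\rho_0,1/(2\overline C)\}$ so small that Lemma 4 applies to
$$\omega(s):=\prod_{i=1}^k(s-s_i)^2$$
whenever all $|s_i|\le\rho$. By (6), every feasible increment lies within $T\Delta$ of its reference value. For small $\Delta$, all feasible trajectories therefore lie in $\mathcal B_\rho$ and follow the reference pattern of filling and emptying. Lemma 2 gives $z_t\ge-C_0\sigma_t$.

Conversely, $\boldsymbol\gamma(s)$ is feasible for all $s$ in an interval $I$ around zero, because the remaining inequalities in (6) have margin $\Delta$. By (8), its profiles $\mathbf e(s)$ are distinct. These facts persist under small changes of $u_t$ and $D_t$, that is, of the demands at $a$ and $b$.

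Fix $s_1,\dots,s_k\in I$, allowing repetitions. Apply Lemma 4 with $P=\omega$ and nodes $0,s_1,s_1,\dots,s_k,s_k$. Then $L$ vanishes at each $\boldsymbol\gamma(s_i)$, and every feasible schedule satisfies
$$L(\mathbf x)\ge\tfrac12\omega(s)+\underline C\sum_t\max(z_t,0)-\overline CC_0\sum_t\sigma_t. \tag{13}$$

Set $p_T=0$ and $\pi_t=1+\epsilon p_t/c_0$. By (8),
$$\boldsymbol\pi^\top\mathbf e=\mathrm{const}+\epsilon L(\mathbf x)+\sum_t\pi_t\sum_{j\ne0}(c_0-c_j)\sigma_{jt}.$$
Since $c_0>c_j$, for small $\epsilon>0$ the last sum dominates the negative contribution from (13). The minimizers therefore have $\sigma_t=0$, $z_t=0$, and $\omega(s)=0$. They are exactly $\mathbf e(s_1),\dots,\mathbf e(s_k)$.

This tariff can be taken arbitrarily close to $\mathbf 1$, so Lemma 1(ii) applies. ∎

### Proof of Theorem 2

*Step 1: the instance.* Normalize as in Section IV-A. Let $x_t,y_t$ be the two levels and $q_t$ the increment of $x_t+y_t$. Then $q_t$ is an affine function of $e_t$, and $\mathbf 1^\top\mathbf e$ is constant on $\mathcal E$. The demand at $v$ is chosen so that total demand equals pump capacity minus $u_t$. Thus $q_t\le u_t$.

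For small data, the proof of Lemma 2 again gives (10). Each emptying tank satisfies (11) with right side zero and its own demand. In particular, a tank with negative level and no local demand cannot empty.

Take the 3-rich chain of Lemma 3, with $X$ small. Append a drain to $-40X$, so that $N=16$. Start from $x_0=-X$ and $y_0=-20X$, and use this reference schedule:

- In periods 1–16, the first tank follows the chain.
- In periods 17–32, the second tank follows the chain.
- In period 33, the tanks fill to $(X,-20X)$.
- In period 34, the first tank takes a drain step to $-X/2$.
- In period 35, it empties to $-X$, with local demand $2\sqrt X$. Constraint (11) is then slack.

Drain steps have their demands $D_t$ at the active tank. All other tank demands are zero. Let $u_t$ equal the reference value of $q_t$ in period 33 and in the fill steps of the chains. In all other periods, add a margin $\Delta>0$.

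*Step 2: its feasible schedules.* Here $o(1)$ refers to $\Delta\to0$. Every feasible $q_t$ is within $o(1)$ of its reference value. By (10), neither tank moves against the sign of $q_t$.

The total rise in periods 1–16 is at most $10X+o(1)$. The second tank therefore stays negative and never empties in these periods. Applying (11) in period 16 gives $x_{16}\ge-40X-o(1)$. Hence $\kappa_1:=y_{16}-y_0$ is nonnegative and $o(1)$. It follows that $(x_1,\dots,x_{16})$ has chain coordinates $(s,\mathbf z)=o(1)$ with $\mathbf z\ge0$.

The total rise in periods 17–32 is at most $29X+o(1)$, so the same argument applies with the tanks exchanged. Thus $\kappa_2:=x_{32}-x_{16}\ge0$, and $(y_{17},\dots,y_{32})$ has coordinates $(r,\mathbf z')=o(1)$ with $\mathbf z'\ge0$.

No tank fills after period 33, so $x_{33}\ge-X$ and hence $y_{33}<0$. The second tank is then idle, which forces $y_{33}=-20X$. Since $u_{33}=61X$,
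$$x_{33}\le x_{16}+\kappa_2+y_{32}+81X.$$

Put $\phi(x):=\Phi(x-D_{34})-x$, which is decreasing and 1-Lipschitz. Since $q_{34}\ge\phi(x_{33})$, there is a constant $C_1$ with
$$q_{34}\ge W(s,r)-\kappa_2-C_1\sum_t(z_t+z_t'), \tag{14}$$
where
$$W(s,r):=\phi\big(\gamma_{16}(s)+\gamma_{16}(r)+81X\big).$$
Near zero, $W$ is analytic and its mixed derivative $W_{sr}$ is nonzero.

For all $(s,r)$ in a small disc, there is a feasible schedule with zero slacks, $\kappa_1=\kappa_2=0$, and equality in (14). Pressures are chosen as in Lemma 2, with $h_v$ slightly above the tank tops in period 33. Denote its profile by $\mathbf e(s,r)$. This map is semialgebraic.

*Step 3: affine functions of the profile.* Let $L_1,L_2$ come from Lemma 4, with coefficients $p_t,p_t'$. Define
$$\hat L_1=p_0+p_1x_0+\sum_{t=1}^{16}p_tq_t,\qquad \hat L_2=p_0'+p_1'y_0+\sum_{t=1}^{16}p_t'q_{16+t}.$$
The inactive tank never empties, and the coefficients of the $q_t$ lie in $[\underline C,\overline C]$. Therefore
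$$\hat L_1\ge L_1(x_1,\dots,x_{16})+\underline C\kappa_1,$$
$$\hat L_2\ge L_2(y_{17},\dots,y_{32})-\overline C\kappa_1+\underline C\kappa_2.$$

Put $K:=\overline C/\underline C$. For small $\mu>0$, (9) and (14) give
$$\Lambda(\mathbf e):=K\hat L_1+\hat L_2+\mu q_{34}\ \ge\ KL_1(\boldsymbol\gamma(s))+L_2(\boldsymbol\gamma(r))+\mu W(s,r) \tag{15}$$
for every feasible schedule, with equality at $\mathbf e(s,r)$.

*Step 4: a polynomial that is not a sum of squares.* We need a positive sextic whose only mixed term is $\xi\zeta$. Such examples are due to Ahmadi, Dibek, and Hall [14]. We verify one by the classical grid argument (see [15]). Let $\chi(\xi)=\xi(\xi-1)(\xi-9)$ and
$$M=B\big(\chi(\xi)^2+\chi(\zeta)^2\big)+\xi\zeta+10^{-3}.$$
It is positive on the grid $\{0,1,9\}^2$. For large $B$, compactness and sextic growth give $M\ge c(1+\xi^6+\zeta^6)$ with $c>0$.

The weights $(8,-9,1)$ on $(0,1,9)$ annihilate affine functions. Their products therefore annihilate all bivariate cubics on the grid. If $M=\|\mathbf g\|^2$ for a vector $\mathbf g$ of polynomials, these have degree at most three. Isolating the point $(1,1)$ and using the triangle inequality would give
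$$81\sqrt{1.001}\le18\sqrt{9.001}+\sqrt{81.001}+224\sqrt{0.001}<71.$$
So $M$ is not a sum of squares.

Rescale the variables, reversing one if necessary, so that
$$M=M_1(\xi)+M_2(\zeta)+\theta\xi\zeta,$$
where $M_1,M_2$ have leading coefficients $K,1$ and $\theta$ has the sign of $W_{sr}$.

*Step 5: valid inequalities that imitate $M$.* Fix $(s_0,r_0)\in[-\rho,\rho]^2$. For small $\epsilon>0$, put $\mu=\epsilon^4\theta/W_{sr}(s_0,r_0)>0$. Write the quadratic Taylor polynomial of $W$ at this point as
$$W_1(s)+W_2(r)+W_{sr}(s_0,r_0)(s-s_0)(r-r_0).$$
Obtain $L_1,L_2$ from Lemma 4, with all nodes at $s_0$ and $r_0$ respectively, for the polynomials
$$P_1=\frac1K\Big[\epsilon^6M_1\Big(\frac{s-s_0}\epsilon\Big)-\mu W_1\Big],\qquad P_2=\epsilon^6M_2\Big(\frac{r-r_0}\epsilon\Big)-\mu W_2.$$
The lemma applies when $\rho$ and $\epsilon$ are small.

With $\varrho:=\|(s-s_0,r-r_0)\|$, the right side of (15) equals
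$$\epsilon^6M\Big(\frac{s-s_0}\epsilon,\frac{r-r_0}\epsilon\Big)+O(\varrho^7+\epsilon^4\varrho^3), \tag{16}$$
uniformly in $(s_0,r_0)$. The first term is at least a positive constant times $\epsilon^6+\varrho^6$. The error is $O(\varrho(\epsilon^6+\varrho^6))$.

Fix $\rho$ so small that (16) is nonnegative on $[-\rho,\rho]^2$. Then fix $\Delta$ so that all feasible chain coordinates lie in $\mathcal B_\rho$. This completes the instance. For every base point and all small $\epsilon$, we have $\Lambda\ge0$ on $\mathcal E$.

*Step 6: the contradiction.* Suppose an exact formulation exists. Semidefinite representability is preserved by convex hulls of finite unions, closures, and affine sections [13]. Intersect the closed convex hull of the profiles of (F) with the hyperplane $\mathbf 1^\top\mathbf e=J(\mathbf 1)$.

Exactness at the tariffs $\mathbf 1+\epsilon\mathbf p$ places this section inside $\operatorname{conv}\mathcal E$. By Lemma 1(i), it contains all exposed points of $\operatorname{conv}\mathcal E$. By Straszewicz's theorem, the two sets coincide.

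We now follow Scheiderer's local method. If a semialgebraic set has a semidefinite representable closed convex hull, there is a finite-dimensional space $U$ of semialgebraic functions on it such that every nonnegative affine function is a sum of squares from $U$. This is [13, Thm. 3.4], composed with a semialgebraic section. At most $\dim U$ squares are needed.

Semialgebraic functions are analytic on a dense open set. Choose $(s_0,r_0)$ in the disc of Step 2 at which all functions in $U$, composed with $\mathbf e(s,r)$, are analytic. Filtering their germs by order of vanishing gives a basis whose lowest-order homogeneous terms are linearly independent.

Substitute $(s,r)=(s_0+\epsilon\xi,r_0+\epsilon\zeta)$, and divide each basis function by $\epsilon$ to the power of its order. The resulting functions converge uniformly on the unit disc to linearly independent polynomials.

By (16), $\epsilon^{-6}\Lambda$ converges uniformly to $M$ on that disc. It is a sum of at most $\dim U$ squares of linear combinations of the rescaled basis. Linear independence bounds the coefficients of these combinations. Passing to a convergent subsequence expresses $M$ as a sum of squares of polynomials, contradicting Step 4. ∎

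### Proof of Theorem 3

The model of Section II is a Boolean combination of polynomial conditions, so feasibility is in $\exists\mathbb R$. For hardness, periods will represent variables and tanks will represent equations.

*Normal form.* It is $\exists\mathbb R$-complete to decide whether equations of the forms $X=1$, $X+Y=Z$, and $XY=1$ have a common solution with all variables in $[1/2,2]$ [16, Thm. 7]. Substituting $X=(1+3x)/2$ gives
$$3x=1,\qquad 1+3x+3y=3z,\qquad x+y+3xy=1$$
over $[0,1]$.

Let $\varphi(x):=\sqrt{1+3x}-1$. Introduce complements by $x+\bar x=1$, and copies as complements of complements. The equation $\varphi(\hat x)+\bar x=1$ defines $\hat x\in[0,1]$ with $x^2=3\hat x-2x$. Products reduce to squares through $2s=x+y$ and $2xy=4s^2-x^2-y^2$.

The remaining equations are then linear with bounded integer coefficients. Remove negative terms using complements, and repeated terms using copies. In polynomial time, we obtain an equivalent system
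$$\sum_{t\in S_i}\varphi_{it}(\xi_t)=\beta_i\quad(i=1,\dots,I),\qquad \boldsymbol\xi\in[0,1]^T, \tag{17}$$
where $|S_i|\ge2$, $\beta_i\ge1$, and each $\varphi_{it}$ is $\varphi$ or the identity.

*The tree.* Take $\delta=1$. A hub $o$ has demand 1 and pressure limit 1. It is fed from a reservoir of head 0 by a pump with gain 4 and flow range $[1,3I+1]$. For each equation, attach the following branch, omitting its index:

- Pipes $(o,j)$ and $(j,n)$ have coefficient $1/2$, and $\underline h_n=0$.
- A reservoir $r$ of head $-4$ feeds $n$ through pumps $(r,m)$ and $(m,n)$. Each has gain 2 and flow range $[10,12]$.
- A pipe $(n,b)$ of coefficient 1 leads to a tank with area $T$, range $[-9,-4]$, and initial level $-9$.

All other pressure limits are $-16$. For $t\in S_i$, put $(W,f_0)=(3,-7/6)$ if $\varphi_{it}$ is the identity, and $(W,f_0)=(0,1)$ otherwise. The branch demands are:

| Period | $w_j^t$ | $w_m^t$ | $w_n^t$ | $w_b^t$ |
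|---|---|---|---|---|
| $t\notin S_i$ | $0$ | $0$ | $10$ | $2$ |
| $t\in S_i$, not last | $W$ | $2$ | $9+f_0$ | $0$ |
| $t=\max S_i$ | $W$ | $2$ | $7+f_0$ | $\lvert S_i\rvert+\beta_i+2$ |

*A schedule gives a solution.* Water cannot flow from $b$ to $n$, since an emptying tank has $h_b\le-4<h_n$. If a branch supplied the hub, its reservoir would have to supply water. This would give $h_o<h_n\le0$, which is impossible.

The hub reservoir therefore supplies water, its pump runs, and $h_o^t=1+3\xi_t$ for some $\xi_t\in[0,1]$. Then $d_{jn}^t\le2<w_n^t$, so each branch reservoir supplies water too. The limit at $n$ forces both branch pumps to run, with $h_n^t=0$.

The head-loss equations from $o$ to $n$ now give
$$d_{jn}^t=\begin{cases}1+\varphi(\xi_t),&w_j^t=0,\\ \xi_t-7/6,&w_j^t=3.\end{cases}$$

For $t\notin S_i$, the tank is idle. Filling would give $d_{nb}^t>2$ and $h_b^t<-4$, while emptying would give $h_b^t>-4$. Both violate (5).

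For $t\in S_i$, the demand at $m$ forces the pump flows to be 12 and 10. The tank inflow is then $1+\varphi_{it}(\xi_t)$, except in the last period of $S_i$, when it is $\varphi_{it}(\xi_t)-(|S_i|-1)-\beta_i$. The terminal condition in (4) is therefore equation $i$ of (17).

*A solution gives a schedule.* Use the flows and pressures just described. The hub pump stays in range because each branch draws between 1 and 3 units. In idle periods, the branch pumps carry $11-\varphi(\xi_t)\in[10,11]$.

In filling periods, $d_{nb}^t\in[1,2]$, so $h_b^t\ge-4$. In the emptying period, $d_{nb}^t\in[3,4]$, so $h_b^t\in[-16,-9]$. Each tank rises by at most 2 and then returns to $-9$. All constraints hold.

Finally, the argument determined every pump status, flow direction, and tank mode from the demands alone. ∎
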